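# Multi-domain generation and translation from two or three paired domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2023) model a family of image domains with one shared generator and a component-wise increasing style flow for each domain. In this model the marginals determine the style, but they leave the content of a translated image undetermined. We ask how many domains need paired examples before the translations between all domains are guaranteed. The answer is two or three, whatever the number of domains and the style dimension $n$.

We characterize when two paired domains identify the whole joint distribution. For two Gaussian domains, an error $\varepsilon$ on the paired data can grow to order $\varepsilon^{1/(n+1)}$ elsewhere, and this rate is sharp. Almost any third paired Gaussian domain improves the rate to $\varepsilon\log(1/\varepsilon)$. These rates require a Lipschitz learner, and no finite number of paired Gaussian domains controls all smooth learners. Finally, using monotone expanders, we construct three paired domains that give the linear rate $\mathrm{poly}(n)\,\varepsilon$ for all smooth learners. Two paired domains never do.

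## 1 Introduction

Multi-domain generation and translation both require a joint distribution over domains, for example the distribution of one face under $d$ expressions. Paired examples are costly, so theory has concentrated on two settings. In the first there are no pairs. In the second, the paired datasets connect all domains, which takes at least $d-1$ datasets.

We study the setting in between. Suppose some people are photographed under two or three expressions, and all other expressions are available only as unpaired collections. *If a model matches every marginal and translates well between the paired domains, must it translate well into the others?*

In the model of Xie et al. (2023) there is a reason to hope so. The style flows of the paired domains can be composed and inverted, so they generate a group acting on the style space. A learner that preserves content along these flows preserves it along every orbit of the group. We show that the dynamics of this group decide the question. Our contributions are:

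1. We give a necessary and sufficient condition for the paired domains to identify the full joint distribution. One paired dataset can be enough.
2. For Gaussian styles, we show that a third paired domain removes the dependence of the error exponent on the dimension. We also prove that a logarithmic loss remains.
3. We construct three paired domains for which errors transfer linearly, with no bound on the learner's complexity. The number three is optimal.

| Paired domains | Lipschitz learners | All smooth learners |
|---|---|---|
| none | not identifiable | not identifiable |
| two Gaussian, ordered variances | $\Theta(\varepsilon^{1/(n+1)})$ | does not tend to $0$ |
| three Gaussian, almost every choice | $O(\varepsilon\log(1/\varepsilon))$, not $O(\varepsilon)$ | does not tend to $0$ |
| three, from Theorem 3.5 | $O(\varepsilon)$ | $O(\varepsilon)$ |

Table 1: Worst error on a typical unpaired Gaussian domain, over a bounded set of styles, when the paired error is at most $\varepsilon$.

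## 2 Related Work

**Identifiability without pairs.** The recovery of style from $2n+1$ domains is due to Kong et al. (2022) and Xie et al. (2023), following Hyvärinen et al. (2019). For the content they add a domain variability assumption, versions of which appear in Shrestha & Fu (2025) and Timilsina et al. (2026). Section 3.1 explains why we cannot use it. Our counterexamples rotate a Gaussian vector, a classical source of non-identifiability (Hyvärinen & Pajunen, 1999).

**Learning from some pairs.** Zero-pair translation (Wang et al., 2018) and the error bounds of Zhao et al. (2020) join two domains by a path of paired datasets. Our target domains belong to no paired dataset. Von Kügelgen et al. (2021) identify content from pairs whose style changes are random and have densities. Here there are only one or two deterministic changes. Shrestha et al. (2026) identify a translation from one paired sample when its Jacobian is sparse, whereas we impose no sparsity. Ahuja et al. (2022) describe identifiability through the symmetries of latent mechanisms, and the first assertion of Theorem 3.2 is in that spirit. Ahnouch & Elaachak (2026) use graph Poincaré inequalities to certify invariance within an audited orbit. Our bounds also compare different orbits.

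**Monotone expanders.** Bourgain & Yehudayoff (2013) constructed finitely many increasing maps that expand every subset of an interval of at most half its length; see also Boutonnet et al. (2017). Dujmović et al. (2016) derived expander graphs made of three monotone matchings. Theorem 3.5(a) uses the first result, and borrows from the second the idea of laying many monotone maps side by side. The new difficulty is that each flow acts on all $n$ coordinates at once. The qualitative failures in Theorems 3.4(b) and 3.5(b) reflect the known existence of almost invariant sets for amenable actions (see Connes et al., 1981). We prove them directly and add rates.

## 3 Joint Distribution Learning from Few Paired Domains

We first describe all models that match the marginals. We then treat exact identifiability, error rates for Gaussian styles, and guarantees for all learners. The proofs are in the appendices.

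### 3.1 Identifiability of the joint distribution

A tuple of corresponding images is generated by

$$x^{(u)}=g(c,f_u(s)),\qquad u=0,\dots,d-1. \tag{1}$$

The content $c\sim\mathcal N(0,I_{n_c})$ and the style noise $s\sim\gamma=\mathcal N(0,I_n)$ are independent, and $n_c\ge2$. Both are shared within a tuple, as in the implementation and Appendix F of Xie et al. (2023). The generator $g$ is a smooth embedding. Each $f_u$ acts on each coordinate by a smooth increasing diffeomorphism of $\mathbb R$. Absorbing $f_0$ into $g$, we take $f_0=\mathrm{id}$.

Let $p_u$ be the density of $f_u(s)$, and write $\log(p_u/p_0)(s)=\sum_i\ell_{u,i}(s_i)$. Assumptions A1 and A2 of Xie et al. hold automatically. Throughout we keep their third assumption, which concerns paired and unpaired domains together.

- **A3 (Linear independence).** At every $s$, the vectors $(\ell'_{u,1},\dots,\ell'_{u,n},\ell''_{u,1},\dots,\ell''_{u,n})$, $1\le u<d$, span $\mathbb R^{2n}$.

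A *fit* is a model of the form (1) with the same latent dimensions, image manifold and $d$ marginals as the true model.

**Lemma 3.1.** *Up to a signed permutation of the style noise, the fits are exactly the models*

$$\hat x^{(u)}=g\big(\Phi(c,f_u(s)),\,f_u(s)\big),$$

*where $\Phi$ is smooth and every $\Phi(\cdot,s)$ is a diffeomorphism preserving $\mathcal N(0,I_{n_c})$.*

For example, $\Phi(\cdot,s)$ may rotate two content coordinates through any smooth angle $\theta(s)$. We call this fit the *twist by $\theta$*.

Xie et al. exclude such fits by their assumption A4. It requires every set of positive probability that is not of the form $B\times\mathbb R^n$ to have different probabilities in some two domains. However, the latent set $\{(c,s):c_1s_1>0\}$ has probability $1/2$ in every domain. So A4 never holds in this model, and some other information is needed.

We therefore suppose that domains $0,\dots,m$ are *paired*: the learner sees pairs $(x^{(0)},x^{(u)})$ for $1\le u\le m$. Put $\phi(s)=\Phi(\cdot,s)$ and

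$$\|\phi(s)-\phi(s')\|=\mathbb E_c|\Phi(c,s)-\Phi(c,s')|.$$

The fit translates $g(\Phi(c,s),s)$ to $g(\Phi(c,f_us),f_us)$, while the correct image is $g(\Phi(c,s),f_us)$. Its mean error in the true latent coordinates is thus

$$D_u=\int\|\phi(f_us)-\phi(s)\|\,d\gamma(s). \tag{2}$$

If $g$ is bi-Lipschitz, $D_u$ is comparable to the mean distance between the translated and correct images. The fit has the true joint distribution exactly when every $D_u$ vanishes. Its *paired error* is $D_1+\dots+D_m$.

Call the paired domains *sufficient* if, for every choice of unpaired domains satisfying A3, each fit with zero paired error has the true joint distribution. Call domain $u$ *Gaussian* if $f_u$ is affine. Its slopes are then its standard deviations.

**Theorem 3.2.** *The paired domains are sufficient if and only if every smooth function on $\mathbb R^n$ that is invariant under $f_1,\dots,f_m$ is constant. For two paired domains this is equivalent to the following pair of conditions:*

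1. *No coordinate of $f_1$ is the identity on an open interval.*
2. *Every point has a bounded forward orbit or a bounded backward orbit under $f_1$.*

*In particular, two Gaussian domains are sufficient if and only if one has strictly smaller variance than the other in every coordinate.*

Intuitively, repeated translation into the narrower domain draws every style to one point, and content is preserved at each step.

### 3.2 Error rates for Gaussian styles

A trained model has small paired error rather than zero error. Fix an unpaired domain $v$ and a cube $K\subset\mathbb R^n$. Let $D_v(K)$ be the integral (2) restricted to $K$, and define

$$W_L(\varepsilon)=\sup\{D_v(K):\ \phi\text{ is }L\text{-Lipschitz and the paired error is at most }\varepsilon\}.$$

The value $L=\infty$ allows all fits. A Gaussian domain $v$ has a *new scale* if, in each coordinate, its slope is outside the multiplicative group generated by the paired slopes. Almost every Gaussian domain has a new scale.

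Constants implied by $\lesssim$ and $\gtrsim$ may depend on $n$, $K$ and the flows, but not on $\varepsilon$, $L$ or the fit. Lower bounds are for small $\varepsilon>0$.

**Theorem 3.3.** *Suppose there are two paired domains, which are Gaussian and sufficient. Then*

$$W_L(\varepsilon)\lesssim L^{n/(n+1)}\varepsilon^{1/(n+1)}.$$

*If $v$ has a new scale, then $W_1(\varepsilon)\gtrsim\varepsilon^{1/(n+1)}$.*

For three paired Gaussian domains, write $f_1(s)=As+b_1$ and $f_2(s)=Bs+b_2$, with $A$ and $B$ positive diagonal. We use two conditions.

- **G1 (Non-degeneracy).** The diagonal entries $A_i$ are distinct and different from $1$, and $\tau=(A-I)b_2-(B-I)b_1$ has no zero entry.
- **G2 (Diophantine condition).** Define $\alpha\in\mathbb R^n$ by $B_i=\sum_j\alpha_jA_i^{j-1}$. For some $N$, we have $\mathrm{dist}(k\cdot\alpha,\mathbb Z)\gtrsim|k|^{-N}$ for all $k\in\mathbb Z^n\setminus\{0\}$.

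For fixed $A$, the map $B\mapsto\alpha$ is a linear isomorphism. Hence G1 and G2 hold for almost all parameters, by Borel–Cantelli. By Liouville's inequality they also hold on a dense set of algebraic parameters: take $A$ rational and $1,\alpha_1,\dots,\alpha_n$ algebraic and linearly independent over $\mathbb Q$. The variances need not be ordered.

**Theorem 3.4.**

*(a) For three paired Gaussian domains satisfying G1 and G2,*

$$W_L(\varepsilon)\lesssim\varepsilon\log(2+L/\varepsilon).$$

*(b) Take any $m+1\ge2$ paired Gaussian domains, and let $v$ have a new scale. Then $\inf_{\varepsilon>0}W_\infty(\varepsilon)>0$. If the slopes of $f_1,\dots,f_m,f_v$ are algebraic, then*

$$W_1(\varepsilon)\gtrsim\varepsilon\log(1/\varepsilon).$$

*For almost every choice of these slopes,*

$$W_1(\varepsilon)\gtrsim\varepsilon\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{1/m}.$$

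Thus (a) is sharp on a dense set of parameters. For example, let $n=1$ and let the unpaired style be $\mathcal N(0,1/9)$. Pairing $\mathcal N(0,1)$ with $\mathcal N(0,1/4)$ gives the exact order $\sqrt\varepsilon$. Pairing it with $\mathcal N(1,2)$ as well gives the exact order $\varepsilon\log(1/\varepsilon)$.

### 3.3 A linear guarantee for all learners

Nonlinear flows can remove both the logarithm and the Lipschitz bound.

**Theorem 3.5.**

*(a) There is an absolute constant $C$ with the following property. For every $n$ there are flows $f_1,f_2$ such that every fit satisfies*

$$\iint\|\phi(s)-\phi(s')\|\,d\gamma(s)\,d\gamma(s')\le C_n(D_1+D_2),\qquad C_n=Cn^6\log^2(2n). \tag{3}$$

*Consequently, for every domain $v$ and every $R\ge1$,*

$$D_v\le(1+R)\,C_n(D_1+D_2)+2\sqrt{n_c}\int_{\{p_v>Rp_0\}}p_v. \tag{4}$$

*(b) For every flow $f_1$, there are an unpaired domain $v$ with $p_v\le2p_0$ and a sequence of fits along which $D_1\to0$ while $D_v$ equals a positive constant.*

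The last term of (4) vanishes when $p_v\le Rp_0$. So two supervised losses control the error in any number of unpaired domains, however rapidly the learned generator oscillates.

## 4 Limitation and Future Work

As in Xie et al. (2023), the marginals are matched exactly and the latent dimensions are known. Our rates concern the paired error only. For almost every Gaussian triple, Theorem 3.4 places the power of the logarithm between $1/2$ and $1$, and we do not know its value. The flows of Theorem 3.5(a) are specially constructed in the true style coordinates, and we have not optimized the power of $n$. We do not know whether typical nonlinear flows satisfy an inequality like (3).

## References

- M. Ahnouch and L. Elaachak. Interpolation is not invariance: Pair count is not coverage in transformation audits. arXiv:2609.14870, 2026.
- K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. *ICLR*, 2022.
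- J. Bourgain and A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis*, 23, 2013.
- R. Boutonnet, A. Ioana, and A. Salehi Golsefidy. Local spectral gap in simple Lie groups and applications. *Inventiones Mathematicae*, 208, 2017.
- A. Connes, J. Feldman, and B. Weiss. An amenable equivalence relation is generated by a single transformation. *Ergodic Theory and Dynamical Systems*, 1, 1981.
- V. Dujmović, A. Sidiropoulos, and D. R. Wood. Layouts of expander graphs. *Chicago Journal of Theoretical Computer Science*, 2016.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.
- A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- L. Kong, S. Xie, W. Yao, Y. Zheng, G. Chen, P. Stojanov, V. Akinwande, and K. Zhang. Partial disentanglement for domain adaptation. *ICML*, 2022.
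- S. Shrestha and X. Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025.
- S. Shrestha, S. Timilsina, H.-S. Nguyen, and X. Fu. Domain transfer becomes identifiable via a single alignment. *ICML*, 2026.
- S. Timilsina, H.-S. Nguyen, S. Shrestha, and X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.
- J. von Kügelgen, Y. Sharma, L. Gresele, W. Brendel, B. Schölkopf, M. Besserve, and F. Locatello. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Y. Wang, J. van de Weijer, and L. Herranz. Mix and match networks: Encoder-decoder alignment for zero-pair image translation. *CVPR*, 2018.
- S. Xie, L. Kong, M. Gong, and K. Zhang. Multi-domain image generation and translation with identifiability guarantees. *ICLR*, 2023.
- H. Zhao, J. Hu, and A. Risteski. On learning language-invariant representations for universal machine translation. *ICML*, 2020.

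## A Proof of the Identifiability Results

### A.1 Proof of Lemma 3.1

The style part is the standard second-derivative argument. Let $h=g^{-1}\circ\hat g$, with style components $h_1,\dots,h_n$. The Jacobian cancels in the density ratio between domains $u$ and $0$, so

$$\sum_j\hat\ell_{u,j}(s_j)=\sum_i\ell_{u,i}(h_i(c,s)). \tag{5}$$

Differentiating in two distinct latent coordinates $k,l$ gives

$$\sum_i\big(\ell''_{u,i}\,\partial_kh_i\,\partial_lh_i+\ell'_{u,i}\,\partial_k\partial_lh_i\big)=0.$$

By A3, $\partial_kh_i\,\partial_lh_i=0$. Since $h$ is a diffeomorphism, $\nabla h_i$ has exactly one nonzero entry. Its position $k(i)$ is locally constant, hence constant, and the positions $k(i)$ are distinct. If $k(i)$ were a content coordinate, differentiating (5) in it would give $\ell'_{u,i}=0$ for all $u$, contrary to A3.

Thus each $h_i$ is a diffeomorphism of one style coordinate. It preserves $\mathcal N(0,1)$, by matching in domain $0$, so it is $\pm\mathrm{id}$. After a signed permutation, $h(c,s)=(\Phi(c,s),s)$. Increasing maps with the same Gaussian push-forward coincide, so $\hat f_u=f_u$. The density identity in domain $0$ says that each $\Phi(\cdot,s)$ preserves the Gaussian. Conversely, every such $\Phi$ preserves all the latent marginals. ∎

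For later use, the twist by $\theta$ satisfies

$$\|\phi(s)-\phi(s')\|=\sqrt{2\pi}\,\Big|\sin\frac{\theta(s)-\theta(s')}2\Big|. \tag{6}$$

### A.2 Proof of Theorem 3.2

**Step 1: the general criterion.** Zero paired error and continuity give $\Phi(c,f_us)=\Phi(c,s)$ for all $c,s$ and $u\le m$. If all smooth invariant functions are constant, then $\Phi$ does not depend on $s$, and every $D_u$ vanishes.

Otherwise take a nonconstant smooth invariant $\theta$. Composing with $\arctan$, we may assume $|\theta|<\pi/2$. Add an unpaired domain $v$ whose flow is a shift that does not preserve $\theta$. To ensure A3, add $2n$ Gaussian domains, each changing one mean or one variance. The twist by $\theta$ has zero paired error, and $D_v>0$ by (6).

**Step 2: two domains.** Assume conditions 1 and 2. Remove from each axis the fixed points of the corresponding coordinate of $f_1$, and call a product of remaining component intervals a cell. In a cell, each coordinate of an orbit moves monotonically to an endpoint of its interval. The limit depends only on the cell and the direction of time, and condition 2 makes one of the two limits finite. A smooth invariant function is therefore constant on each cell. The union of the cells is dense by condition 1, so the gradient vanishes everywhere.

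If condition 1 fails, a bump function of the offending coordinate is invariant. If condition 2 fails at $s$, one coordinate escapes to infinity in forward time and one in backward time. By monotonicity, the iterates of a small closed box around $s$ are disjoint and locally finite. Summing a bump over these iterates gives a nonconstant smooth invariant function.

For affine $f_1$, the two conditions hold exactly when all slopes are below $1$ or all are above $1$. ∎

## B Proof of the Gaussian Rates

Let $\Gamma$ be the group generated by the paired flows, and put $e_h(s)=\|\phi(hs)-\phi(s)\|$. We have $e_{hh'}\le e_h\circ h'+e_{h'}$ and $e_{h^{-1}}=e_h\circ h^{-1}$. The Gaussian density is bounded below on compact sets. So if the paired error is at most $\varepsilon$, then

$$\int_{K'}e_h(s)\,ds\lesssim\varepsilon\quad\text{for each fixed }h\in\Gamma\text{ and compact }K'. \tag{7}$$

For a cube $Q\supset K\cup f_v(K)$, the triangle inequality and a change of variables give

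$$D_v(K)\lesssim\iint_{Q\times Q}\|\phi(s)-\phi(s')\|\,ds\,ds'. \tag{8}$$

Both upper bounds estimate the right side of (8).

### B.1 Proof of Theorem 3.3

Let $h$ be whichever of $f_1^{\pm1}$ contracts. Shift and reorder the coordinates so that $h(s)=As$ and $\lambda=A_1=\max_iA_i<1$. Take $Q$ centered at $0$.

**Upper bound.** We may assume $\varepsilon<L$, since otherwise the Lipschitz bound suffices. Let $s$ be uniform on $Q$, and let $y$ be independent and uniform on $\{0\}\times[0,1]^{n-1}$. For $0<r\le1$, the point $A^ks+ry$ lies in a fixed compact set and has density $\lesssim\lambda^{-k}r^{1-n}$. Since $e_h$ is $2L$-Lipschitz, (7) gives

$$\int_Qe_h(A^ks)\,ds\lesssim\varepsilon\lambda^{-k}r^{1-n}+Lr.$$

Let $N$ be the least integer with $\lambda^N\le(\varepsilon/L)^{1/(n+1)}$. For $k<N$, take $r=(\varepsilon\lambda^{-k}/L)^{1/n}\le1$. Following the orbit for $N$ steps,

$$\int_Q\|\phi(s)-\phi(0)\|\,ds\lesssim L\sum_{k<N}(\varepsilon\lambda^{-k}/L)^{1/n}+L\lambda^N\lesssim L(\varepsilon/L)^{1/(n+1)}.$$

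Now apply (8).

**Lower bound.** Choose $s^*$ in the interior of $K$ with $s_1^*\ne0$ and $(f_vs^*)_1\notin\{0\}\cup\lambda^{\mathbb Z}s_1^*$. Since $v$ has a new scale, only countably many values of $s_1^*$ are excluded. Choose a short closed interval $I$ around $s^*_1$ so that the intervals $\lambda^kI$, $k\in\mathbb Z$, are disjoint and avoid a neighborhood of $(f_vs^*)_1$.

The matrices $\lambda^{-N}A^N$ converge to a coordinate projection $\Pi$ that keeps the first coordinate. Take a smooth bump $0\le b\le1$ with compact support in $I\times\mathbb R^{n-1}$ and $b(\Pi s^*)=1$. Set

$$\theta_N(s)=\sum_{j\ge0}b(\lambda^{-N}A^js).$$

The supports are disjoint and locally finite. So $\theta_N$ is smooth, $0\le\theta_N\le1$, and $|\nabla\theta_N|\lesssim\lambda^{-N}$. Moreover $\theta_N(s)-\theta_N(As)=b(\lambda^{-N}s)$, whose integral is $\lesssim\lambda^{Nn}$. For large $N$, on a fixed neighborhood of $s^*$, the term $j=N$ gives $\theta_N\ge1/2$, while $\theta_N\circ f_v=0$.

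Twist by a small fixed multiple of $\lambda^N\theta_N$. By (6), this fit is $1$-Lipschitz, its paired error is $\lesssim\lambda^{N(n+1)}$, and $D_v(K)\gtrsim\lambda^N$. Take the least $N$ for which the bound on the paired error is at most $\varepsilon$. ∎

### B.2 Proof of Theorem 3.4(a)

In B.1, contraction concentrates mass and so magnifies the error. We now use shifts in $\Gamma$ to spread the mass out again after every step.

**Step 1: shifts.** The commutator $f_1f_2(f_2f_1)^{-1}$ is the shift by $\tau$. By conjugation, $\Gamma$ contains the shifts by $B\tau$ and by $\tau,A\tau,\dots,A^{n-1}\tau$. By G1 and the Vandermonde determinant, the last $n$ vectors are a basis of a lattice $\Lambda$. In this basis $B\tau$ has coordinates $\alpha$.

**Step 2: rearranging mass.** We claim that every $\zeta\in C_c^\infty(\mathbb R^n)$ with integral zero is a finite sum

$$\zeta=\sum_y\big(\psi_y(\cdot-y)-\psi_y\big),\qquad y\in\Lambda\cup\{B\tau\}, \tag{9}$$

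with each $\psi_y$ bounded and compactly supported.

The periodization $Z=\sum_{y\in\Lambda}\zeta(\cdot+y)$ is smooth and has mean zero. Divide its $k$-th Fourier coefficient by $e^{-2\pi ik\cdot\alpha}-1$, for $k\neq0$. By G2 this gives a smooth periodic $\Psi$ with $\Psi(\cdot-B\tau)-\Psi=Z$.

Let $P$ be a fundamental parallelepiped and $\psi_{B\tau}=\Psi1_P$. The remainder $\zeta'=\zeta-\psi_{B\tau}(\cdot-B\tau)+\psi_{B\tau}$ is bounded, has compact support, and has zero periodization. Put $\psi_y=\zeta'(\cdot+y)1_P$ for $y\in\Lambda$. Then $\sum_{y\in\Lambda}\psi_y=0$ and $\sum_{y\in\Lambda}\psi_y(\cdot-y)=\zeta'$, which proves (9).

**Step 3: one change of scale.** Let $T=\operatorname{diam}Q$. Fix a nonnegative $\chi\in C_c^\infty$ that is at least $1$ within distance $T$ of $Q$. Define

$$\Delta_t(s)=\|\phi(s+t)-\phi(s)\|,\qquad U(t)=\int\chi\,\Delta_t.$$

If $h\in\Gamma$ has linear part $H$, then

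$$|\Delta_{Ht}(hs)-\Delta_t(s)|\le e_h(s)+e_h(s+t). \tag{10}$$

Take $h=f_1^{\pm1}$ and suppose $|t|,|Ht|\le T$. By (7) and (10),

$$U(t)\le\int\chi_h\,\Delta_{Ht}+O(\varepsilon),\qquad\chi_h=\frac{\chi\circ h^{-1}}{\det H}.$$

Apply (9) to $\chi_h-\chi$. Then

$$\int(\chi_h-\chi)\Delta_{Ht}=\sum_y\int\psi_y(s)\big(\Delta_{Ht}(s+y)-\Delta_{Ht}(s)\big)\,ds=O(\varepsilon),$$

by (7) and (10) for the shifts $y$. Hence $U(t)\le U(Ht)+O(\varepsilon)$, uniformly in $t$.

**Step 4: iteration.** For $|t|\le T$, write $t=t^-+t^+$, where $t^-$ keeps the coordinates with $A_i<1$. Apply Step 3 $k$ times to $t^-$ with $h=f_1$, and $k$ times to $t^+$ with $h=f_1^{-1}$. For a fixed $\lambda<1$, this gives

$$\int_Q\Delta_t\le U(t^-)+U(t^+)\lesssim k\varepsilon+L\lambda^k.$$

Take $k=\lceil\log(2+L/\varepsilon)/\log(1/\lambda)\rceil$, integrate over $|t|\le T$, and apply (8). ∎

### B.3 Proof of Theorem 3.4(b)

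We construct an angle that depends only on $x=s_1$. Let $f_u(x)=\lambda_ux+b_u$ in this coordinate. The group $G$ generated by $\lambda_1,\dots,\lambda_m$ is free abelian. Identify it with $\mathbb Z^r$, $r\le m$, and note that $\lambda_v\notin G$.

**Step 1: frequencies.** For a large integer $k$, let $w(\rho)$, $\rho\in G$, be proportional to $(k-|\rho|_\infty)_+$, where the norm is taken in $\mathbb Z^r$. Normalize so that $\|w\|_2=1$. Then

$$\|w(\cdot/\lambda_u)-w\|_2\lesssim1/k\qquad(1\le u\le m).$$

Let $S\subset G$ be the union of the supports of $w$ and these translates. It has $O(k^m)$ elements, each of size $e^{O(k)}$. The sets $S$ and $\lambda_vS$ are disjoint. Let $\sigma$ be the least gap in their union, and put $M=(k|S|)^2$ and $\eta=1/(Mk|S|)$.

We need a number $\xi\ge1/\sigma$ with

$$|e^{i\xi\rho b_u}-1|\le\eta\qquad(\rho\in S,\ 1\le u\le m). \tag{11}$$

Dirichlet's theorem says that for any $T$ reals $y_t$ there is an integer $1\le q\le\lceil2\pi/\eta\rceil^T$ with $|e^{iqy_t}-1|\le\eta$ for all $t$. Apply it to the numbers $R\rho b_u$, where $R=\lceil1/\sigma\rceil$, and take $\xi=Rq$. This gives (11) with

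$$\log\xi\le\log R+O(k^m\log k). \tag{12}$$

For almost all slopes, Borel–Cantelli gives $|a\cdot(\log\lambda_1,\dots,\log\lambda_m,\log\lambda_v)|\gtrsim|a|^{-m-1}$ for nonzero integer vectors $a$. In that case $\log R=O(k)$.

For algebraic slopes we can improve (12). Fix a $\mathbb Q$-basis $\beta_1,\dots,\beta_T$ of the field they generate. Multiplication by a slope or its inverse is a fixed rational matrix in this basis. So there is a positive integer $q_0\le e^{O(k)}$ such that each $q_0\rho$, $\rho\in S\cup\lambda_vS$, has integer coordinates bounded by $e^{O(k)}$.

By Liouville's inequality, a nonzero element with integer coordinates bounded by $H$ has modulus $\gtrsim H^{1-T}$. Hence again $\log R=O(k)$. Now apply Dirichlet's theorem to the $mT$ numbers $R\beta_tb_u$, with accuracy $\eta e^{-Ck}$ for a large constant $C$. Then $\xi=Rq_0q$ satisfies (11) and $\log\xi=O(k)$.

**Step 2: a random angle.** Let $Z_1,\dots,Z_M$ have independent standard normal real and imaginary parts. Set

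$$H_j(x)=\sum_\rho w(\rho)e^{ij\xi\rho x},\qquad\theta(x)=M^{-1/2}\sum_{j=1}^M\mathrm{Re}\big(Z_jH_j(x)\big).$$

Then $\theta(f_ux)-\theta(x)$ is a centered Gaussian with variance

$$V_u(x)=\frac1M\sum_j|H_j(f_ux)-H_j(x)|^2.$$

Consider at most $2|S|$ real coefficients $a_t$, frequencies $\omega_t$ at mutual distance at least $1$, and arbitrary phases $\varphi_t$. We claim that

$$\int\Big|\frac1M\sum_{j=1}^M\Big|\sum_ta_te^{ij(\omega_tx+\varphi_t)}\Big|^2-\|a\|_2^2\Big|\,d\gamma\lesssim\frac{\|a\|_1^2}{\sqrt M}\lesssim\frac{\|a\|_2^2}{k}. \tag{13}$$

Indeed, for $|\omega|\ge1$, the variable $\omega x+\varphi$ modulo $2\pi$ has a uniformly bounded density. The function $M^{-1}\sum_je^{ijy}$ has normalized $L^2$ norm $M^{-1/2}$ on the circle. These two facts bound each cross term in (13).

For domain $v$, (13) applies with $\|a\|_2^2=2$. Thus $V_v\to2$ in $L^1(\gamma)$ as $k\to\infty$.

For $1\le u\le m$, replace the factors $e^{ij\xi\rho b_u}$ by $1$. By (11), this changes $H_j(f_ux)$ by at most $|S|M\eta=1/k$. Now (13) applies with $a=w(\cdot/\lambda_u)-w$, and gives $\int V_u\,d\gamma\lesssim k^{-2}$.

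Therefore the following three bounds hold in expectation:

$$\sum_{u=1}^m\int|\theta\circ f_u-\theta|\,d\gamma\lesssim\frac1k,\qquad\int_K\Big|\sin\frac{\theta\circ f_v-\theta}2\Big|\,d\gamma\gtrsim1,\qquad\|\theta'\|_\infty\le\xi e^{O(k)}.$$

The middle quantity is at most $1$, so it exceeds a fixed positive constant with probability bounded away from zero. Apply Markov's inequality to the other two. After adjusting the constants, one realization satisfies all three bounds.

**Step 3: scaling.** Twist by $\theta/N$ for an integer $N\ge1$. By (6) and $|\sin y|\le N|\sin(y/N)|$, this fit has paired error at most $C/(kN)$, error $D_v(K)\gtrsim1/N$, and Lipschitz constant at most $\xi e^{Ck}/N$.

Taking $N=1$ and $k\to\infty$ proves the claim about $W_\infty$.

For the other claims, we can ensure $\xi e^{Ck}\le\varepsilon^{-1/2}$ with $k\asymp\log(1/\varepsilon)$ for algebraic slopes. By (12), we can do so with $k\asymp(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{1/m}$ for almost all slopes. Take $N=\lceil C/(k\varepsilon)\rceil$. For small $\varepsilon$, the fit is $1$-Lipschitz, its paired error is at most $\varepsilon$, and $D_v(K)\gtrsim k\varepsilon$. ∎

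## C Proof of the Linear Guarantee

### C.1 Three paired domains suffice

All implied constants in this subsection are absolute. We use the following result.

**Theorem** (Bourgain & Yehudayoff, 2013, Theorem 4; see also Boutonnet et al., 2017, Corollary G). *There are $\kappa>0$ and increasing Möbius maps $\psi_0,\dots,\psi_{J-1}$, each from a closed subinterval of $[0,1]$ into $[0,1]$, such that*

$$\Big|\bigcup_l\psi_l(X)\Big|\ge(1+\kappa)|X|$$

*for every measurable $X\subset[0,1]$ with $|X|\le1/2$. Each map is applied to the part of $X$ in its domain.*

**Step 1: an inequality on an interval.** Extend each $\psi_l$ to a smooth increasing diffeomorphism of $\mathbb R$ that is the identity outside a compact subset of $(-1,2)$. For every continuous real function $F$,

$$\int_0^1\!\!\int_0^1|F(x)-F(y)|\,dx\,dy\lesssim\sum_l\int_0^1|F(\psi_lx)-F(x)|\,dx. \tag{14}$$

To see this, first consider the indicator of a set $X$. Passing to the complement if necessary, assume that $X_0=X\cap[0,1]$ has measure at most $1/2$. The left side is at most $2|X_0|$. The images of $X_0$ cover a subset of $[0,1]\setminus X$ of measure at least $\kappa|X_0|$. The derivatives $\psi_l'$ are bounded, so the right side is $\gtrsim|X_0|$. Integrating over the level sets of $F$ gives (14).

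**Step 2: the flows.** Apply an increasing change of each coordinate that turns $\gamma$ into the product logistic law $\nu$. We construct the flows in these coordinates and conjugate them back at the end. The logistic density $p$ and distribution function $P$ satisfy $|(\log p)'|\le1$ and $p=P(1-P)$.

By Chebyshev's prime estimate, there are distinct primes $q_1,\dots,q_n$ with $6Jn<q_i\lesssim n\log(2n)$. Put

$$N=6Jn\max_iq_i,\qquad\delta=\frac1{nN},\qquad I_k=\delta[k,k+2],\qquad I_k^+=\delta[k-2,k+4].$$

Let $\psi_{l,k}$ be the conjugate of $\psi_l$ under $x\mapsto\delta(k+2x)$. It moves only points in the interior of $I_k^+$. Define the flows as follows.

- The flow $f_1$ adds $\delta$ to every coordinate.
- Coordinate $i$ of $f_2$ equals $\psi_{l,k}$ on $I_k^+$ whenever $k\equiv6l\pmod{q_i}$ and $0\le l<J$. Elsewhere it is the identity.

The intervals used in each coordinate have disjoint interiors, so $f_2$ is a valid flow. Its coordinate $j$ fixes $x$ unless $\lfloor x/\delta\rfloor$ lies in one of $6J$ residue classes modulo $q_j$.

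**Step 3: moving one coordinate.** Fix $i,l,k$ and a point $s$ with $s_i\in I_k$. Obtain $s'$ from $s$ by replacing $s_i$ with $\psi_{l,k}(s_i)$. We claim that

$$f_2(f_1^as)=f_1^as'\quad\text{for some integer }0\le a<N. \tag{15}$$

Choose $0\le a_0<q_i$ with $k+a_0\equiv6l\pmod{q_i}$. Each of the $6Jn$ integers $a=a_0+tq_i$, $0\le t<6Jn$, satisfies (15) in coordinate $i$. For $j\ne i$ these integers are distinct modulo $q_j$, so at most $6J$ of them fail in coordinate $j$. At most $6J(n-1)$ fail in total, which proves (15).

For a continuous $F:\mathbb R^n\to\mathbb R$, put

$$e_F=|F\circ f_1-F|+|F\circ f_2-F|,\qquad E=\sum_{a=0}^{N-1}e_F\circ f_1^a.$$

Follow $f_1$ for $a$ steps, apply $f_2$, and return along $f_1^{-1}$. By (15),

$$|F(s')-F(s)|\le E(s)+E(s'). \tag{16}$$

Each shift $f_1^a$ with $a<N$ changes the density of $\nu$ by a factor of at most $\exp(nN\delta)<3$. Hence

$$\int E\,d\nu\le3N\int e_F\,d\nu. \tag{17}$$

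**Step 4: resampling one coordinate.** Freeze all coordinates but the $i$-th, and regard $F$ and $E$ as functions of that coordinate. Let $F_k$ be the Lebesgue mean of $F$ on $I_k$, and let $E_k=\int_{I_k^+}E$. Rescale (14) and apply (16). The derivatives of the $\psi_{l,k}$ are bounded below by an absolute constant, so

$$\int_{I_k}|F-F_k|\lesssim E_k.$$

Since $|I_{k-1}\cap I_k|=\delta$, it follows that $|F_k-F_{k-1}|\lesssim(E_{k-1}+E_k)/\delta$.

Let $x,y$ be independent logistic variables. Compare $F(x)$ with $F(y)$ through the means $F_k$, for $k$ between $\lfloor x/\delta\rfloor$ and $\lfloor y/\delta\rfloor$. The step from $F_{k-1}$ to $F_k$ is used when $k\delta$ separates $x$ and $y$, which has probability $2p(k\delta)$. Therefore

$$\mathbb E|F(x)-F(y)|\lesssim\frac1\delta\sum_kp(k\delta)E_k\lesssim\frac1\delta\int E\,p.$$

Here we used that $p$ varies by a bounded factor on each $I_k^+$, and that these intervals have bounded overlap.

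**Step 5: conclusion.** Resample the $n$ coordinates one at a time and apply (17):

$$\iint|F(s)-F(s')|\,d\nu\,d\nu\lesssim\frac{nN}\delta\int e_F\,d\nu=n^2N^2\int e_F\,d\nu.$$

We have $n^2N^2\lesssim n^6\log^2(2n)$. Apply the inequality to $F(s)=\langle\Phi(c,s),z\rangle$, and average over independent standard Gaussian vectors $c$ and $z$. Since $\mathbb E_z|\langle y,z\rangle|=\sqrt{2/\pi}\,|y|$, this proves (3).

To obtain (4), put $Y(s)=\int\|\phi(s)-\phi(s')\|\,d\gamma(s')$. The triangle inequality gives $D_v\le\int Yp_0+\int Yp_v$. Each $\Phi(\cdot,s)$ preserves the Gaussian, so $Y\le2\sqrt{n_c}$. Split the second integral according to whether $p_v\le Rp_0$, and apply (3). ∎

### C.2 Two paired domains do not suffice

Let $f$ be the first coordinate of $f_1$, and suppose first that $f(x)\ne x$ for some $x$. Let $I$ be the open interval between $x$ and $f(x)$. The intervals $f^k(I)$, $k\in\mathbb Z$, are disjoint.

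Take a nonzero smooth bump $0\le b\le1$ with compact support in $I$. Let $f_v$ change only the first coordinate, by a diffeomorphism with compact support in $I$ that does not preserve $b$. If it is close enough to the identity in $C^1$, then $p_v\le2p_0$.

Twist by $\theta_N=\sum_{|k|\le N}b\circ f^k$, regarded as a function of $s_1$. Then

$$\theta_N\circ f-\theta_N=b\circ f^{N+1}-b\circ f^{-N}.$$

This difference is bounded and supported in $f^{-N-1}(I)\cup f^N(I)$. The Gaussian measure of that set tends to zero, because the iterates of $I$ are disjoint. Thus $D_1\to0$. On the other hand, $\theta_N\circ f_v-\theta_N=b\circ f_v-b$ for every $N$, so $D_v$ is a positive constant by (6).

If $f$ is the identity, take any bounded open interval $I$, choose $b$ and $f_v$ as above, and twist by $b$. Then $D_1=0$ and $D_v>0$. ∎
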